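\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}

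\title{A Short Proof of Linear Convergence of Gradient Descent for Transformers with Residual Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qin, Zhou, Jiang and Zhu state that gradient descent on a properly initialized single-layer Transformer, with self-attention, a feedforward network and residual connections, contracts the loss by a fixed factor at every step. Their argument combines a seven-part induction with separate estimates for six gradients. We give a short, self-contained proof with one invariant: the balls centered at the iterates, with radii proportional to the residual norms, are nested. It needs one partial gradient, at the initial point only. The theorem is false as printed, and we correct it in three places: the form of the rank condition, the regularity of the activation near the initial pre-activations, and the formula for the learning rate. Examples show that each correction is needed. We prove the corrected theorem under a weaker initialization requirement than the original one, with a better contraction factor, and with a learning rate of optimal worst-case order in the norms of the weights and inputs.
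\end{abstract}

\begin{IEEEkeywords}
Transformer, residual connections, gradient descent, linear convergence, nonlinear least squares.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ransformers} \cite{vaswani} are trained by gradient methods on nonconvex losses, and explaining why this training succeeds is difficult even for one layer. Wu et al.\ \cite{wu} analyze softmax attention followed by a ReLU and a linear read-out, and Song et al.\ \cite{song} analyze a single attention layer. Qin, Zhou, Jiang and Zhu \cite{qin} consider a complete block in which all six weight matrices are trained. Their main theorem asserts that, if the initial loss is small enough, each step with learning rate $\mu$ multiplies the loss by at most $1-\mu\alpha$, where $\alpha$ is determined by two singular values at initialization. The argument follows the scheme of Nguyen and Mondelli \cite{nm}. It writes out six gradients, carries seven families of inequalities through an induction, and estimates a Lipschitz constant for each gradient. We know of no other proof for this model.

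Shorter arguments exist for related problems. Nguyen \cite{nguyen} treats deep ReLU networks with three invariants and layerwise gradient bounds. That proof needs the output layer's contribution to the descent to dominate that of the hidden layers, which does not follow from a small initial loss. The work closest to ours is that of Oymak and Soltanolkotabi \cite{os1,os2} on general nonlinear least squares. They confine the iterates by means of a weighted sum of the residual norm and the distance traveled; see also \cite[Appendix A.7]{balaji}. This is a form of the classical trapping argument under a Polyak--{\L}ojasiewicz inequality \cite{polyak,chatterjee}. Our nested balls are their potential function in geometric form, and we claim no novelty for that principle. Bounding the gradient from below through a single linear layer is also an existing idea \cite{nm,nguyen,qin}.

{\bf Our contribution:} We reduce the theorem of \cite{qin} to one descent inequality, which gives both the contraction of the loss and the confinement of the iterates. No weight matrix, attention output or feature matrix is tracked during training. The initialization requirement of \cite{qin} makes the confining ball shrink with $\mu$, so continuity of the Jacobian already completes the proof. One application of the product rule to the forward pass then gives an explicit learning rate. We use no external convergence theorem. The printed statement of \cite{qin} admits counterexamples, so what we prove is a corrected statement; Section~\ref{sec:necessity} lists the differences.

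\subsection{Notation}
Matrices and vectors are set in bold. The spectral, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$, the entrywise product is $\odot$, and $\sigma_{\min}$ is the smallest singular value. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the quantities $M$, $P$ and $\sqrt{d_1}\,|\phi_r(0)|$ introduced below.

\section{Problem Setting}

The model is that of \cite{qin}. An input $\mX\in\R^{M\times d}$ with $M$ tokens is mapped to
\begin{equation}\label{eq:model}
F_{\vtheta}(\mX)=\big(\phi_r(\mZ(\mX)\mW_1)\mW_2+\mZ(\mX)\big)\mW_U,\qquad
\mZ(\mX)=\phi_s\bigg(\frac{\mX\mW_Q\mW_K^\top\mX^\top}{\sqrt{d_{QK}}}\bigg)\mX\mW_V+\mX .
\end{equation}
Here $\phi_s$ applies the softmax to each row and the activation $\phi_r$ acts on each entry. The vector $\vtheta$ collects the entries of $\mW_Q,\mW_K\in\R^{d\times d_{QK}}$, $\mW_V\in\R^{d\times d}$, $\mW_1\in\R^{d\times d_1}$, $\mW_2\in\R^{d_1\times d}$ and $\mW_U\in\R^{d\times N}$.

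Given inputs $\mX_1,\dots,\mX_P$ and labels $\mY_1,\dots,\mY_P\in\R^{M\times N}$, stack the outputs into an $MP\times N$ matrix and let $f(\vtheta)$ be its vectorization. Form $\vy$ from the labels in the same way. The loss is
\begin{equation}
\Phi(\vtheta)=\tfrac12\|f(\vtheta)-\vy\|_2^2 .
\end{equation}
We call the entries of the matrices $\mZ(\mX_p)\mW_1$ the \emph{pre-activations}, and we define the feature matrix
\[
\vphi_P=\big[\phi_r(\mZ(\mX_1)\mW_1)^\top\ \cdots\ \phi_r(\mZ(\mX_P)\mW_1)^\top\big]\in\R^{d_1\times MP}.
\]

\section{Convergence Analysis}

Let $\mJ(\vtheta)$ be the Jacobian of $f$. Gradient descent on all six matrices is the iteration
\begin{equation}\label{eq:gd}
\vtheta^{(t+1)}=\vtheta^{(t)}-\mu\,\mJ(\vtheta^{(t)})^\top\big(f(\vtheta^{(t)})-\vy\big).
\end{equation}
A superscript $(0)$ marks a value at $\vtheta^{(0)}$. We make two assumptions.

\begin{assum}[Activation]\label{as:act}
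The function $\phi_r$ is $1$-Lipschitz, and it is continuously differentiable near each initial pre-activation.
\end{assum}

\begin{assum}[Rank]\label{as:rank}
The matrices $\mW_U^{(0)}$ and $\vphi_P^{(0)}$ have full column rank.
\end{assum}

For the ReLU, Assumption~\ref{as:act} says only that no initial pre-activation is zero, that is, that $\phi_r'$ exists where the first step evaluates it. Set
\begin{gather*}
\sigma=\sigma_{\min}(\vphi_P^{(0)}),\qquad \alpha=\frac{\sigma_{\min}^2(\mW_U^{(0)})\,\sigma^2}{16},\qquad w_b=\|\mW_b^{(0)}\|,\qquad z=\max_p\|\mZ^{(0)}(\mX_p)\|,\\
\bar\lambda=\max_b w_b,\qquad \chi=\max_p\|\mX_p\|,\qquad \lambda=\max\{1,\bar\lambda\},\qquad x=\max\{1,\chi\},\\
m(\vtheta)=d_{QK}^{-1}\,\chi^6\,\|\mW_1\|^2\|\mW_2\|\|\mW_U\|\|\mW_V\|^2\big(\|\mW_Q\|^2+\|\mW_K\|^2\big),\qquad m_0=m(\vtheta^{(0)}),
\end{gather*}
where $b\in\{1,2,U,V,Q,K\}$. We take $z,w_1>0$, as does \cite{qin}, where both occur in denominators. We call the initialization \emph{proper} if
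\begin{equation}\label{eq:init}
z\,w_1w_U\,\Phi^{1/2}(\vtheta^{(0)})\le\mu\alpha^2w_2
\qquad\text{and}\qquad
m_0\,\Phi^{1/2}(\vtheta^{(0)})\le\mu\alpha^2\sigma .
\end{equation}
Every initialization admitted in \cite{qin} is proper in this sense (Appendix~\ref{app:init}).

\begin{theorem}\label{thm:main}
Fix inputs, an activation and initial weights that satisfy Assumptions~\ref{as:act} and~\ref{as:rank}.

(a) There is a constant $C>0$, independent of the labels, such that whenever $0<\mu\le1/C$ and \eqref{eq:init} holds, the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:rate}
\Phi(\vtheta^{(t+1)})\le(1-3\mu\alpha)\,\Phi(\vtheta^{(t)})\qquad\text{for all }t\ge0 .
\end{equation}

(b) Suppose also that $\phi_r$ is twice continuously differentiable, with $|\phi_r''|\le\kappa$, at all points at distance less than $\delta\in(0,\infty]$ from an initial pre-activation, and that $MP\ge2$ or $\phi_r(0)=0$. Then one can take
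\begin{equation}\label{eq:C}
C=\widetilde C\,(1+\kappa+\delta^{-1})\,\lambda^{10}x^6 ,
\end{equation}
where $\widetilde C$ depends only on $M$, $P$ and $\sqrt{d_1}\,|\phi_r(0)|$.
\end{theorem}

The proof is in Appendices~\ref{app:detailed} and~\ref{app:main}. Inequality \eqref{eq:rate} implies the conclusion of \cite[Theorem 1]{qin}, which has the factor $1-\mu\alpha$ with the same $\alpha$. We do not need $\phi_r$ to be monotone, or the five weight matrices other than $\mW_U^{(0)}$ to have full rank. In (b), a smooth activation with bounded second derivative has $\delta=\infty$. The ReLU has $\kappa=0$, and $\delta$ is the smallest absolute value of an initial pre-activation.

\subsection{Global Minimum}

The same invariant gives convergence of the weights.

\begin{cor}\label{cor:min}
In the setting of Theorem~\ref{thm:main}, the iterates converge to a point $\vtheta^\star$ with $\Phi(\vtheta^\star)=0$, and
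\[
\|\vtheta^{(t)}-\vtheta^\star\|_2\le(1-3\mu\alpha)^{t/2}\sqrt{8/\alpha}\;\Phi^{1/2}(\vtheta^{(0)}).
\]
\end{cor}

This yields the bound of \cite[Corollary 1]{qin} with $C_W=\sqrt{8\alpha}$. It is proved in Appendix~\ref{app:cor}.

\subsection{Necessity of the Corrections}\label{sec:necessity}

The printed form of \cite[Theorem 1]{qin} assumes that $\phi_r$ is non-decreasing and $1$-Lipschitz, that each initial weight matrix has full row or column rank, and that the initial loss meets the requirement discussed in Appendix~\ref{app:init}. Call these the \emph{original hypotheses}. It claims
\begin{equation}\label{eq:claim}
\Phi(\vtheta^{(t+1)})\le(1-\mu\alpha)\Phi(\vtheta^{(t)})\qquad\text{for all }t\ge 0
\end{equation}
when $\mu\le\min\{1/C,1/\alpha\}$, where $C=\widetilde C\bar\lambda^5\chi^3z$ and the positive constant $\widetilde C$ is unspecified.

\begin{prop}\label{prop:nec}
Each of the following occurs under the original hypotheses.
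\begin{enumerate}
\item With $d_1<MP$, and also with $d<N$, there are inputs and weights such that \eqref{eq:claim} fails, for suitable labels, at every $\mu\in(0,1/\alpha]$.
\item For the ReLU, under Assumption~\ref{as:rank} and at any given $\mu\in(0,1/\alpha]$, the first step can increase the loss. This happens with a small nonzero pre-activation, and also with a zero pre-activation under the convention $\phi_r'(0)=1$.
\item For the identity activation, $M=2$, $P=1$ and any $\lambda,x\ge1$, there are inputs and weights satisfying both assumptions for which every valid $C$ exceeds $\lambda^{10}x^6/192$, although $\bar\lambda^5\chi^3z\le2\lambda^6x^4$.
\end{enumerate}
\end{prop}

The examples are in Appendix~\ref{app:examples}. By the first, Assumption~\ref{as:rank} cannot be dropped. By the second, neither can the differentiability in Assumption~\ref{as:act}, and $C$ must depend on $\delta$. The argument of \cite{qin} uses both assumptions tacitly: its lower bound on the gradient needs full column rank, and its descent lemma is stated for twice continuously differentiable losses.\footnote{The Lipschitz estimate in Step II of \cite[Appendix B]{qin} appears to avoid smoothness because it bounds $\Phi(\vtheta^{(0)})$ by a multiple of the squared change of the output along part of one step. That change tends to zero with the length of the part, so the bound fails when $\Phi(\vtheta^{(0)})>0$.}

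The third example concerns the meaning of $\widetilde C$ in the printed statement. If it may depend on the inputs, the activation and the initial weights, then Theorem~\ref{thm:main}(a) gives the printed learning-rate condition. If it may not depend on the inputs and weights, the printed formula is false. The derivation in \cite[Appendix C]{qin} actually ends with a different expression, which is at least a constant times $\bar\lambda^{10}\chi^6$. For $\bar\lambda,\chi\ge1$, Theorem~\ref{thm:main}(b) therefore covers the learning rates derived there, and its exponents are optimal. For small inputs that expression fails as well, as shown at the end of Appendix~\ref{app:examples}.

\section{Conclusion}

Local linear convergence for the Transformer \eqref{eq:model} rests on two facts: the Jacobian is surjective at initialization because of the block $\mW_2$, and it varies little nearby. The attention layer and the residual connections affect $\alpha$ only through the initial feature matrix. Their detailed form is needed only to make the learning rate explicit.

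\appendices

\section{The Initialization Requirement}\label{app:init}

Let $\mu\le1/\alpha$ and $\tau=\alpha(1-\sqrt{1-\mu\alpha})$, so that $\tau\le\mu\alpha^2$. The requirement in \cite[Theorem 2]{qin} bounds $\Phi^{1/2}(\vtheta^{(0)})$ by a minimum of several terms. The first and the last are at most
\[
\frac{2\sqrt2\,\tau\,\sigma_{\min}(\mW_2^{(0)})}{27\sqrt P\,z\,w_1w_U}
\qquad\text{and}\qquad
\frac{\sigma}{3PC_1w_1},
\]
respectively, where the constant $C_1$ defined there satisfies
\[
C_1\ge\frac{2187M\sqrt{2P}}{32\sqrt{d_{QK}}\,\tau}\,\chi^3\max_{i,p}\big(\|\mX_p(i,:)\|_2\|\mX_p\|^2\big)\,w_Uw_V^2(w_Q^2+w_K^2)(1+w_1w_2).
\]
The first term gives the first inequality in \eqref{eq:init}. Some row of $\mX_p$ has norm at least $\|\mX_p\|/\sqrt M$, so $C_1w_1\ge m_0/\tau$, and the last term gives the second inequality.

\section{Detailed Version of Theorem~\ref{thm:main}}\label{app:detailed}

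Let $\calB_t$ be the closed ball with center $\vtheta^{(t)}$ and radius
\[
\rho_t=\frac{2}{\sqrt\alpha}\,\|f(\vtheta^{(t)})-\vy\|_2=\sqrt{8\Phi(\vtheta^{(t)})/\alpha}.
\]
The next statement, a version of the principle in \cite{os1,os2}, contains the whole analysis of the dynamics.

\begin{theorem}\label{thm:detailed}
Let Assumption~\ref{as:rank} hold. Suppose that $f$ is continuously differentiable near $\calB_0$ and that
\begin{equation}\label{eq:local}
\|\mJ(\vtheta)-\mJ(\vtheta')\|\le\sqrt\alpha
\qquad\text{and}\qquad
\mu\|\mJ(\vtheta)\|^2\le1
\qquad\text{for all }\vtheta,\vtheta'\in\calB_0 .
\end{equation}
Then \eqref{eq:rate} holds and $\calB_{t+1}\subseteq\calB_t$ for all $t\ge0$.
\end{theorem}

\begin{IEEEproof}
Suppose inductively that $\calB_t\subseteq\calB_0$. Write $\vr$ and $\vr_+$ for the residuals $f-\vy$ at times $t$ and $t+1$, and put $\mJ=\mJ(\vtheta^{(t)})$ and $\vg=\mJ^\top\vr$. If $\vr=\bm0$ the iterate does not move, so let $\vr\ne\bm0$.

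\step{Step I: The gradient is large.}
Let $\mR\in\R^{MP\times N}$ be $\vr$ in matrix form. The stacked output depends on $\mW_2$ only through the summand $\vphi_P^\top\mW_2\mW_U$. Keeping only the $\mW_2$-block and using Assumption~\ref{as:rank}, we get
\begin{equation}\label{eq:lower}
\|\mJ(\vtheta^{(0)})^\top\vr\|_2\ge\big\|\vphi_P^{(0)}\mR\,\mW_U^{(0)\top}\big\|_F\ge4\sqrt\alpha\,\|\vr\|_2 .
\end{equation}
By \eqref{eq:local}, it follows that $\|\vg\|_2\ge3\sqrt\alpha\,\|\vr\|_2$, and in particular $\|\mJ\|\ge3\sqrt\alpha$.

\step{Step II: The descent inequality.}
The step has length $\mu\|\vg\|_2\le\|\vr\|_2/\|\mJ\|\le\rho_t$, so it stays in $\calB_0$. Hence $\vr_+=\vr-\mu\bar{\mJ}\vg$, where $\bar{\mJ}$ is the average of the Jacobian along the step. By \eqref{eq:local}, $\|\bar{\mJ}-\mJ\|\le\sqrt\alpha$ and $\mu\|\bar{\mJ}\|^2\le1$. Expanding the square and then using Step I gives
\begin{align}
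\tfrac12\|\vr\|_2^2-\tfrac12\|\vr_+\|_2^2
&=\mu\langle\bar{\mJ}^\top\vr,\vg\rangle-\tfrac12\mu^2\|\bar{\mJ}\vg\|_2^2\nonumber\\
&\ge\mu\|\vg\|_2\big(\|\vg\|_2-\sqrt\alpha\,\|\vr\|_2-\tfrac12\|\vg\|_2\big)
\ \ge\ \tfrac12\sqrt\alpha\,\mu\|\vg\|_2\|\vr\|_2 .\label{eq:descent}
\end{align}

\step{Step III: Contraction and nesting.}
The right side of \eqref{eq:descent} is at least $\frac32\mu\alpha\|\vr\|_2^2=3\mu\alpha\Phi(\vtheta^{(t)})$, which proves \eqref{eq:rate} at time $t$. The left side is at most $\|\vr\|_2(\|\vr\|_2-\|\vr_+\|_2)$. Dividing by $\frac12\sqrt\alpha\|\vr\|_2$ gives
\[
\|\vtheta^{(t+1)}-\vtheta^{(t)}\|_2=\mu\|\vg\|_2\le\rho_t-\rho_{t+1},
\]
which says that $\calB_{t+1}\subseteq\calB_t$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}
In both parts it suffices to verify the hypotheses of Theorem~\ref{thm:detailed}.

\step{Part (a).}
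By Assumption~\ref{as:act}, $f$ is continuously differentiable in a neighborhood of $\vtheta^{(0)}$. Inside it, choose a closed ball about $\vtheta^{(0)}$, of radius $\rho>0$, on which $\|\mJ(\vtheta)-\mJ(\vtheta^{(0)})\|\le\sqrt\alpha/2$. Put
\[
C=\max\bigg\{\Big(\|\mJ(\vtheta^{(0)})\|+\tfrac12\sqrt\alpha\Big)^2,\ \frac{\sqrt8\,\alpha^{3/2}w_2}{\rho\,z\,w_1w_U}\bigg\}.
\]
For $\mu\le1/C$, the first inequality in \eqref{eq:init} gives $\rho_0\le\rho$, and \eqref{eq:local} follows.

\step{Part (b).}
Since $\phi_r$ is $1$-Lipschitz, subtracting $\phi_r(0)$ from every entry of $\vphi_P^{(0)}$ leaves a matrix of Frobenius norm at most $\sqrt{MP}\,zw_1$. Hence $\sigma\le\sqrt{MP}\,zw_1$. This is immediate if $\phi_r(0)=0$; if $MP\ge2$, apply $\vphi_P^{(0)}$ to a unit vector whose entries sum to zero. As $z\le(\sqrt M w_V+1)\chi\lesssim\lambda x$, we obtain
\[
\sigma\lesssim\lambda^2x,\qquad \sqrt\alpha\lesssim z\,w_1w_U\lesssim\lambda^3x .
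\]
Thus \eqref{eq:init} gives $\rho_0\lesssim\mu\alpha\lambda$ and $m_0\rho_0\lesssim\mu\alpha^{3/2}\sigma$. With $\varepsilon=\mu\lambda^{10}x^6$, these bounds imply
\begin{equation}\label{eq:small}
\lambda^3x^4\rho_0\lesssim\varepsilon,\qquad(\lambda^6x^5+m_0)\,\rho_0\lesssim\varepsilon\sqrt\alpha .
\end{equation}
By \eqref{eq:C}, $(1+\kappa+\delta^{-1})\varepsilon\le1/\widetilde C$. If $\widetilde C$ is large, the first bound in \eqref{eq:small} gives $\rho_0\le1/(\lambda x)$, and by Lemma~\ref{lem:der} in Appendix~\ref{app:tools} every pre-activation moves by less than $\delta$ on $\calB_0$. The derivative bounds of that lemma then hold throughout $\calB_0$, so for $\vtheta,\vtheta'\in\calB_0$,
\[
\mu\|\mJ(\vtheta)\|^2\lesssim\varepsilon,\qquad
\|\mJ(\vtheta)-\mJ(\vtheta')\|\lesssim(1+\kappa)(\lambda^6x^5+m_0)\rho_0\lesssim(1+\kappa)\,\varepsilon\sqrt\alpha .
\]
For large enough $\widetilde C$ this is \eqref{eq:local}.
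\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:min}}\label{app:cor}

The closed balls $\calB_t$ are nested, and $\rho_t\le(1-3\mu\alpha)^{t/2}\rho_0\to0$. They therefore have exactly one common point $\vtheta^\star$, and $\|\vtheta^{(t)}-\vtheta^\star\|_2\le\rho_t$. Since $\Phi$ is continuous, $\Phi(\vtheta^\star)=0$.

\section{Proof of Proposition~\ref{prop:nec}}\label{app:examples}

This appendix is not used in the proof of Theorem~\ref{thm:main}. In each example the weights, the matrices $\mZ^{(0)}(\mX_p)$ and the feature matrices have full row or column rank. The threshold of \cite{qin} on the initial loss is therefore positive for each $\mu\in(0,1/\alpha]$. It does not involve the labels, so all labels close enough to the initial output meet it.

\step{1) Rank.}
Take the ReLU, $P=2$, and all other dimensions, all weights and both inputs equal to $1$. Then $\vphi_P^{(0)}=[2\ \ 2]$ and $\alpha=1/2$. With initial residual $(\epsilon,-\epsilon)$ the gradient vanishes, so the loss stays equal to $\epsilon^2$.

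For $d<N$, take the network of the next example with $\eta=1$, but with $N=2$ and $\mW_U^{(0)}=[1\ \ 0]$. Since $d=1$, the stacked $2\times2$ output has rank at most one for every $\vtheta$. There are labels of rank two arbitrarily close to the initial output, and for them the loss cannot tend to zero.

\step{2) Activation.}
Take the ReLU, $M=d=d_{QK}=N=1$, $P=2$, $d_1=3$, inputs $\frac12$ and $-\frac12$, and initial weights
\[
\mW_Q=\mW_K=\mW_V=\mW_U=1,\qquad\mW_1=[1\ \ {-1}\ \ \eta],\qquad\mW_2=[0\ \ 0\ \ 3]^\top,\qquad\eta\ge0 .
\]
The softmax is identically $1$ and $\mZ^{(0)}=\pm1$. The columns of $\vphi_P^{(0)}$ are $(1,0,\eta)$ and $(0,1,0)$, so $\alpha=1/16$. Choose the labels so that the initial residual is $\vr=(2\epsilon,\epsilon)$ with $\epsilon>0$, and put $h=\mu\epsilon$. As $\eta\downarrow0$, the weights after one step tend to
\[
\mW_U=1-h,\qquad\mW_V=1-h/2,\qquad\mW_1=[1\ \ {-1}\ \ {-3\gamma h}],\qquad\mW_2=[-2h\ \ {-h}\ \ 3]^\top
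\]
with $\gamma=2$. For $\eta=0$ and $\phi_r'(0)=1$, the same formulas hold exactly with $\gamma=1$. For small $h$ the output thus moves from $(1,-1)$ to $(1-h)(1-h/4)\,(1-2h,\ -1-h+9\gamma h)$, and
\[
\Phi(\vtheta^{(1)})-\Phi(\vtheta^{(0)})\ge\big\langle\vr,f(\vtheta^{(1)})-f(\vtheta^{(0)})\big\rangle=\epsilon h\Big(9\gamma-\frac{25}{4}+O(h)\Big)>0 .
\]
The threshold of \cite{qin} is continuous in $\eta$ and positive at $\eta=0$. So, given $\mu$, the original hypotheses hold and the loss increases if we first choose $\epsilon$ small and then take $\eta$ to be zero or small enough.

\step{3) Learning rate.}
Under Assumptions~\ref{as:act} and~\ref{as:rank}, write $\mJ_0=\mJ(\vtheta^{(0)})$ and take $\mu=3/\|\mJ_0\|^2$, which is less than $1/\alpha$ by \eqref{eq:lower}. Let the initial residual be $\epsilon\vu$, where $\vu$ is a top left singular vector of $\mJ_0$. The next residual is $-2\epsilon\vu+o(\epsilon)$, so the loss increases for small $\epsilon$. Every valid $C$ therefore exceeds $\|\mJ_0\|^2/3$.

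Now take the identity activation, $P=1$, $M=d=d_1=N=2$, $d_{QK}=4$, and
\[
\mX_1=x\mI,\qquad\mW_1=\mW_2=\mW_U=\mW_V=\lambda\mI,\qquad\mW_Q=\lambda[\mI\ \ \bm0],\qquad\mW_K=\lambda[\bm0\ \ \mI].
\]
The logits vanish, so every entry of the softmax matrix $\mS$ is $\frac12$. The matrix $\mZ^{(0)}=x(\lambda\mS+\mI)$ is invertible, $z=x(\lambda+1)$, and the output is $\lambda(\lambda^2+1)\mZ$. With respect to $\mW_Q(1,3)$, the $(1,1)$ logit has derivative $\lambda x^2/2$ and the other logits have derivative zero. Hence $\mS(1,1)$ has derivative $\lambda x^2/8$, and $\|\mJ_0\|\ge\lambda^5x^3/8$. This proves the proposition.

For the remark on small inputs, take the identity activation, all dimensions and $P$ equal to $1$, input $\chi\downarrow0$, $\mW_V=\chi^2-1$, and the other weights equal to $1$. The derivative of the output in $\mW_V$ is $2\chi$, so a valid $C$ exceeds $4\chi^2/3$. Here $z=\chi^3$, and the expressions for $C$ in \cite[Theorem 2 and Appendix C]{qin} are both $O(\chi^4)$.

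\section{Technical Tool Used in the Proofs}\label{app:tools}

The following bounds are needed only for the explicit constant \eqref{eq:C}.

\begin{lemma}\label{lem:der}
In the setting of Theorem~\ref{thm:main}(b), let $\|\vtheta-\vtheta^{(0)}\|_2\le1/(\lambda x)$. Then each pre-activation has a gradient of norm $\lesssim\lambda^3x^3$ at $\vtheta$. If each pre-activation at $\vtheta$ differs from its initial value by less than $\delta$, then $f$ is twice continuously differentiable near $\vtheta$ and, for all unit vectors $\vu,\vv$,
\[
\|\mJ(\vtheta)\|\lesssim\lambda^5x^3,\qquad\|D^2f(\vtheta)[\vu,\vv]\|_2\lesssim(1+\kappa)(\lambda^6x^5+m_0).
\]
\end{lemma}

\begin{IEEEproof}
Fix an input $\mX=\mX_p$, and let dots denote derivatives at $\vtheta$ along a line of unit speed. Put $k=\lambda x^2\ge1$. Write $\mG\prec a$ if $\|\mG\|\lesssim a$, $\|\dot\mG\|\lesssim ak$ and $\|\ddot\mG\|\lesssim ak^2$. By the product rule, $\mG\prec a$ and $\mG'\prec a'$ imply $\mG\mG'\prec aa'$. Clearly $\mX\prec x$ and $\mW_b\prec\lambda$.

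The logits $\mT=\mX\mW_Q\mW_K^\top\mX^\top/\sqrt{d_{QK}}$ satisfy
\[
\|\dot\mT\|\le\chi^2(\|\mW_Q\|+\|\mW_K\|)/\sqrt{d_{QK}}\le4k,\qquad\|\ddot\mT\|\le2x^2\le2k^2 .
\]
The partial derivatives of the softmax are polynomials in its values, which lie in $[0,1]$. Hence $\mS=\phi_s(\mT)$ satisfies $\|\dot\mS\|\lesssim\|\dot\mT\|$ and $\|\ddot\mS\|\lesssim\|\dot\mT\|^2+\|\ddot\mT\|$. It follows that
\[
\mS\prec1,\qquad\mZ=\mS\mX\mW_V+\mX\prec\lambda x,\qquad\mA=\mZ\mW_1\prec\lambda^2x ,
\]
which proves the first claim.

For matrices with $M$ rows, the spectral and Frobenius norms agree up to a factor $\sqrt M$. Since $\phi_r$ is $1$-Lipschitz, $\mH=\phi_r(\mA)$ therefore obeys the same three bounds as $\mA$, except that $\ddot\mH$ has the extra term $\phi_r''(\mA)\odot\dot\mA\odot\dot\mA$, of norm $\lesssim\kappa\|\dot\mA\|^2$. So the output $\mF=(\mH\mW_2+\mZ)\mW_U$ satisfies
\[
\|\dot\mF\|\lesssim\lambda^4xk=\lambda^5x^3,\qquad\|\ddot\mF\|\lesssim\lambda^6x^5+\kappa\|\dot\mA\|^2\|\mW_2\|\|\mW_U\| .
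\]
In $\dot\mA=\dot\mS\mX\mW_V\mW_1+\mS\mX\dot\mW_V\mW_1+\mZ\dot\mW_1$, the last two terms have norm $\lesssim\lambda x$. With the bound on $\dot\mT$, this gives
\[
\|\dot\mA\|^2\|\mW_2\|\|\mW_U\|\lesssim m(\vtheta)+\lambda^4x^2\lesssim m_0+\lambda^6x^5 .
\]
For the last inequality, note that $m$ is $\chi^6/d_{QK}$ times a sum of two products of eight norms. Each norm is at most $2\lambda$ and lies within $1/(\lambda x)$ of its initial value.

Stacking the $P$ outputs costs a factor of at most $\sqrt{MP}$. This proves the bound on $\mJ$, and the bound on $D^2f$ for $\vu=\vv$. The general case follows from $4D^2f[\vu,\vv]=D^2f[\vu+\vv,\vu+\vv]-D^2f[\vu-\vv,\vu-\vv]$.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin, ``Attention is all you need,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

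\bibitem{wu}
Y.~Wu, F.~Liu, G.~G. Chrysos, and V.~Cevher, ``On the convergence of encoder-only shallow Transformers,'' in \emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2311.01575.

\bibitem{song}
B.~Song, B.~Han, S.~Zhang, J.~Ding, and M.~Hong, ``Unraveling the gradient descent dynamics of Transformers,'' in \emph{Advances in Neural Information Processing Systems}, 2024, arXiv:2411.07538.

\bibitem{qin}
Z.~Qin, J.~Zhou, J.~Jiang, and Z.~Zhu, ``On the convergence of gradient descent on learning Transformers with residual connections,'' arXiv:2506.05249, 2025.

\bibitem{nm}
Q.~Nguyen and M.~Mondelli, ``Global convergence of deep networks with one wide layer followed by pyramidal topology,'' in \emph{Advances in Neural Information Processing Systems}, 2020, arXiv:2002.07867.

\bibitem{nguyen}
Q.~Nguyen, ``On the proof of global convergence of gradient descent for deep ReLU networks with linear widths,'' in \emph{International Conference on Machine Learning}, 2021, arXiv:2101.09612.

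\bibitem{os1}
S.~Oymak and M.~Soltanolkotabi, ``Overparameterized nonlinear learning: Gradient descent takes the shortest path?'' in \emph{International Conference on Machine Learning}, 2019, arXiv:1812.10004.

\bibitem{os2}
S.~Oymak and M.~Soltanolkotabi, ``Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks,'' arXiv:1902.04674, 2019.

\bibitem{balaji}
Y.~Balaji, M.~Sajedi, N.~M. Kalibhat, M.~Ding, D.~St\"oger, M.~Soltanolkotabi, and S.~Feizi, ``Understanding overparameterization in generative adversarial networks,'' arXiv:2104.05605, 2021.

\bibitem{polyak}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~3, no.~4, pp.~864--878, 1963.

\bibitem{chatterjee}
S.~Chatterjee, ``Convergence of gradient descent for deep neural networks,'' arXiv:2203.16462, 2022, revised 2026.

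\end{thebibliography}

\end{document}
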